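# Stopping times of bounded depth and Markov programming

Claude

*Autonomous unpublished manuscript*

**Summary:** For a stopping time with finite memory, one step of successive approximation in a discounted Markov decision problem is a finite system of equations. If the diagram of the stopping time has depth (cycle rank) $d$, this system can be solved by nesting $d$ scalar equations. Let the number $N$ of states be fixed and put $H=1/(1-\beta)$. For every Markov chain and every $d$ we determine, up to a power of $\log H$, the least number of equations that halves the error. In the worst case this number is polylogarithmic in $H$ if and only if $2^d>N$. An explicit stopping time of depth $\lfloor\log_2N\rfloor+1$ halves the error of a lower estimate in every decision process with $N$ states.

## 0. Introduction.

Wessels [1] showed that every nonzero stopping time $\tau$ generates a convergent procedure $v\mapsto U_\tau v$ for discounted Markov decision problems (see [2] for extensions). A later stopping time contracts at least as well, but $U_\tau v$ may become as hard to compute as the optimal value. He therefore asked which stopping times allow easy computation. As a first step he singled out the transition memoryless ones.

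We give a quantitative answer for stopping times with finite memory. Two numbers describe the cost of one step: the *size*, which counts the equations, and the *depth*, which counts the levels of nested scalar equations used to solve them. Standard successive approximation has depth 0 and needs of the order of $H=1/(1-\beta)$ equations to halve the error. The exact solution, $\tau\equiv\infty$, has depth $N$. On the uniform chain no transition memoryless stopping time other than $\tau\equiv\infty$ improves on the order $H$. With more memory the picture changes.

Let $m_d(N,\beta)$ be the least size of a stopping time of depth at most $d$ whose contraction radius is at most $\frac12$ for every Markov chain on $N$ states. We prove the following for fixed $N$ and $H\to\infty$, up to powers of $\log H$.

| depth | $m_d(N,\beta)$ |
|---|---|
| $d=0$ | $H$ |
| $d=1$ | $H^{1-1/N}$ |
| $2\le 2^d\le N$ | between $H^{1-d/n}$ and $H^{1-d/(n+d+1)}$ |
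| $2^d\le N<3\cdot2^{d-1}$ | $H^{1/(d+1)}$ |
| $N<2^d$ | $1$ |

Here $n$ is the largest integer with $\sum_{j\le d}\binom{n-1}{j}\le N$. The lower bounds hold for symmetric chains, even if the stopping time is chosen with knowledge of the chain. The upper bounds apply to all decision processes, provided the iteration starts below the optimal value.

The main result, theorem 3.1, gives the least size for each individual chain in terms of its hierarchy of clusters. Its constants depend on $N$ and are very large. The construction for the last line of the table, in section 2, has size $(N\log 2H)^{O(\log N)}$ with absolute constants.

Nested bisection on the values of states has been used for games with few cycles [3] or bounded treewidth [4]. The closest work is that of Chatterjee, JafariRaviz, Saona and Svoboda [5]. For undiscounted Markov chains they nest $O(\sqrt N)$ guesses; for decision processes their choice of states depends on an optimal strategy. In the discounted setting we need only $\lfloor\log_2N\rfloor+1$ levels, chosen without looking at the process, and we show that this number is exact. We know of no earlier lower bound that relates depth to size. Our bounds concern stopping time procedures only. Other methods solve these problems in polynomial time, for example linear programming or the algorithm for general contractions described in [6].

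Several tools are borrowed. Depth is Eggan's cycle rank [7], [8], and lemma 3.3 is a quantitative form of the classical lower bound argument for star height. Clusters are a non-asymptotic version of the cycles of Freidlin and Wentzell [9], [10]. The threshold $\lfloor\log_2N\rfloor+1$ is the largest Strahler number of a tree with $N$ leaves; Strahler numbers play a related role for parity games [11].

## 1. Stopping times with finite memory.

We use the notation of [1]. The state space is $S=\{1,\dots,N\}$, the decision set $K$ is finite, and the data are $p^k_{ij}$, $r^k_i$ and $0<\beta<1$. For a decision rule $D$, the vector $L^D_\tau v$ gives the expected discounted reward earned before $\tau$, with terminal reward $v(x_\tau)$. Further $U_\tau v=\max_DL_\tau^Dv$.

For nonzero $\tau$ we use two facts from [1, theorems 1.1, 2.1 and 3.1]. The operator $U_\tau$ is a monotone contraction whose fixed point is the optimal value $v^*$. If $D$ is memoryless with transition matrix $P$, then $L^D_\tau$ has the value of $D$ as its fixed point, and its contraction radius in the supremum norm is
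$$\rho_\tau(P)=\max_iE_i\beta^\tau .$$

Put $H=1/(1-\beta)$ and $\lambda=\lceil\log_2 2H\rceil$. The letter $c$ denotes positive constants that depend only on $N$.

**Definition 1.1.** A *diagram* is a finite directed graph whose nodes are labelled with states. Each node has at most one successor with a given label, and for each state one node with that label is called initial.

The go ahead set of the diagram consists of the empty word and the label sequences of the walks that start in an initial node. Thus $\tau$ is the length of the longest initial part of $(x_0,x_1,\dots)$ that the diagram can trace. The *size* is the number of nodes.

From now on every stopping time is given by a diagram. Then $(U_\tau v)(i)$ is the value of $y$ at the initial node for $i$, where $y$ solves
$$y(u)=\max_k\Big\{r^k_i+\beta\sum_jp^k_{ij}\,y(u,j)\Big\}\qquad(u\text{ a node with label }i).$$
Here $y(u,j)$ is the value of $y$ at the successor of $u$ with label $j$, or $v(j)$ if there is no such successor. These are the optimality equations of a decision process on the nodes.

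**Definition 1.2.** An acyclic graph has *depth* 0. A strongly connected graph $V$ with at least one arc has depth $1+\min_u\operatorname{depth}(V-u)$. Any other graph has the largest depth of its strong components.

Passing to a subgraph does not increase the depth. Hence deleting one node lowers it by at most 1.

The equations can be solved one strong component at a time. In a component with an arc, fix a trial value $z$ at a node $u$ whose deletion lowers the depth, and solve the other equations recursively. The equation for $u$ becomes $z=\varphi(z)$, where $\varphi$ is nondecreasing with Lipschitz constant $\beta$. This can be solved by bisection. So depth $d$ permits a solution by $d$ nested scalar equations.

**Examples.**

1.1. The stopping time $\iota\equiv1$ has size $N$ and depth 0.

1.2. The go ahead set $A_R$ of [1], which continues while the state does not change, has size $N$ and depth 1.

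1.3. The diagrams of size $N$ are exactly the nonzero transition memoryless stopping times. Among them $\tau\equiv\infty$ has depth $N$.

**Lemma 1.1.** Let $P^*$ be the transition matrix of an optimal memoryless decision rule $D^*$. If $v\le v^*$, then $U_\tau v\le v^*$ and
$$\|v^*-U_\tau v\|\le\rho_\tau(P^*)\,\|v^*-v\|.$$

*Proof.* We have $L^{D^*}_\tau v\le U_\tau v\le U_\tau v^*=v^*=L_\tau^{D^*}v^*$. ∎

This standard comparison is also used in [5]. The starting vector with all components $H\min_{i,k}r_i^k$ lies below $v^*$.

**Definition 1.3.** $m_d(P,\beta)$ is the least size of a diagram of depth at most $d$ with $\rho_\tau(P)\le\frac12$. $m_d(N,\beta)$ is the least size of a single diagram of depth at most $d$ that satisfies this for all stochastic $N\times N$ matrices $P$.

**Remarks.**

a. The radius $\nu_\tau$ of [1], a maximum over all decision rules, cannot detect the gains studied here. A diagram of size $m$ with $\tau\not\equiv\infty$ stops on some path within $m$ steps. If decision $j$ leads to state $j$ with certainty, a decision rule can force that path. Then $\nu_\tau\ge\beta^m$.

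b. Let $\tau\not\equiv\infty$ be transition memoryless and $p_{ij}\equiv1/N$. Any two consecutive steps produce a stopping transition with probability at least $N^{-2}$. Hence $E_i\tau\le2N^2$ and $\rho_\tau(P)\ge1-2N^2/H$.

Now fix $P$. Let the chain die at an independent time $\zeta$ with $\Pr(\zeta>\ell)=\beta^\ell$. Then $E_i\beta^\tau=\Pr_i(\tau<\zeta)$.

**Definition 1.4.** For $B\subset S$, let $\sigma_B$ be the first time at which the chain is dead or outside $B$. The word $(x_0,\dots,x_{\sigma_B-1})$ is the *sojourn* in $B$. Put $t(B)=\max_iE_i\sigma_B\le H$. We say that $\tau$ *covers* $B$ if $\Pr_i(\tau<\sigma_B)\le\frac12$ for all $i$.

So $\tau$ covers $S$ if and only if $\rho_\tau(P)\le\frac12$. A stopping time that covers $B$ covers all subsets of $B$.

We use two operations on diagrams.

- The *product* $\tau\tau'$ runs $\tau$ and then $\tau'$. Each missing successor in the first diagram is replaced by the corresponding initial node of the second. Sizes add, and the depth is the larger of the two depths. If $\tau$ covers $B$, the strong Markov property gives $\Pr_i(\tau^s<\sigma_B)\le2^{-s}$ for the $s$-fold product.
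- The *restart* $\tau^{[x]}$ at a state $x$ is obtained from the diagram of $\iota\tau^\lambda$. The initial node for $x$ is made the successor with label $x$ of every node. The size is at most $2\lambda$ times that of $\tau$. The depth grows by at most 1, since deleting that initial node leaves a subgraph of the old diagram.

A succession of steps with different stopping times is one step with their product. So lower bounds on the size also bound the total number of equations in such a succession.

**Lemma 1.2.** If $\tau$ covers $B\setminus\{x\}$, then $\tau^{[x]}$ covers $B$.

*Proof.* Let an attempt begin at time 0 and at every later visit to $x$ before $\sigma_B$. The expected number of attempts is at most $H$. If $\tau^{[x]}$ has not stopped earlier, it begins an attempt in an initial node, makes one step, and follows $\tau^\lambda$ until $x$ is visited. It never stops at a visit to $x$.

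So it can stop during the attempt only if $\tau^\lambda$ stops before the end of a sojourn in $B\setminus\{x\}$. This has conditional probability at most $2^{-\lambda}$, and $H2^{-\lambda}\le\frac12$. ∎

**Lemma 1.3.** Let $\tau_1,\dots,\tau_q$ cover $B_1,\dots,B_q$. Suppose that the sojourn in $B$ is cut into phases, each of which is a sojourn in a set $B_j$ determined by the first state of the phase. Suppose that the expected number of phases is at most $F$ for every initial state. Then $(\tau_1\cdots\tau_q)^R$ covers $B$ for every integer $R\ge4F$.

*Proof.* Repeat the round $\tau_1\cdots\tau_q$ indefinitely. Consider a round that begins during a phase with index $j$. Either that phase ends before the factor $\tau_j$ begins, or the rest of it is a sojourn in $B_j$. So the round completes the phase with conditional probability at least $\frac12$.

Different rounds complete different phases in this way. Hence the expected number of rounds begun before $\sigma_B$ is at most $2F$. Apply Markov's inequality. ∎

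## 2. A stopping time of logarithmic depth.

Define
$$\tau_0=\iota,\qquad\tau_{d+1}=\big(\tau_d^{[1]}\tau_d^{[2]}\cdots\tau_d^{[N]}\big)^{12N^2}.$$
These stopping times depend only on $N$ and $\lambda$.

**Theorem 2.1.**

a. $\tau_d$ has depth at most $d$ and size at most $N(24N^3\lambda)^d$.

b. If $2^d>N$, then $\rho_{\tau_d}(P)\le\frac12$ for every $P$. Hence $U_{\tau_d}$ halves the error of any $v\le v^*$, in every decision process with $N$ states and discount factor $\beta$.

*Proof.* Part a follows from the properties of the two operations.

For b, fix $P$. We construct sets $Z_d$ with $|Z_d|\le N/2^d$ such that $\tau_d$ covers $S\setminus Z_d$. For $2^d>N$ the set $Z_d$ is then empty. Take $Z_0=S$, and suppose that $Z=Z_d$ has been found.

Put $B_z=(S\setminus Z)\cup\{z\}$. By lemma 1.2, $\tau_d^{[z]}$ covers $B_z$ for every $z\in S$. For $z\in Z$, the sojourn in $B_z$ started at $z$ ends in death or in another state of $Z$. One of these at most $N$ outcomes has probability at least $1/N$. Call it $\psi(z)$.

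Choose a maximal family of disjoint pairs $(z,\psi(z))$ with both members in $Z$. Let $Z_{d+1}$ be the set of second members, so that $|Z_{d+1}|\le|Z|/2$. By maximality, at most two applications of $\psi$ lead from any $z\in Z$ to $Z_{d+1}$ or to death.

Cut the sojourn in $S\setminus Z_{d+1}$ into phases, where a phase that begins in $z$ is the sojourn in $B_z$. Only the first phase can begin outside $Z$. From a state of $Z\setminus Z_{d+1}$, the sojourn ends within two phases with probability at least $N^{-2}$. So the expected number of phases is at most $1+2N^2\le3N^2$. By lemma 1.3, $\tau_{d+1}$ covers $S\setminus Z_{d+1}$.

The last assertion follows from lemma 1.1. ∎

## 3. The least size for a given Markov chain.

In this section $P$ and $\beta$ are arbitrary.

**Definition 3.1.** A nonempty set $C\subset S$ is a *cluster* if, for all $i,j\in C$, the sojourn in $C$ started at $i$ contains $j$ with probability greater than $\frac12$.

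Every single state is a cluster. Waiting for a state that attains $t(C)$ shows that
$$E_i\sigma_C\ge\tfrac12t(C)\qquad(C\text{ a cluster},\ i\in C).\tag{3.1}$$

**Lemma 3.1.** Two clusters are disjoint or nested.

*Proof.* Otherwise take $x\in C\cap C'$, $y\in C\setminus C'$ and $z\in C'\setminus C$. From $x$, the chain visits $y$ before $z$ with probability greater than $\frac12$. It also visits $z$ before $y$ with probability greater than $\frac12$. This is impossible. ∎

So the maximal clusters contained in a set $B$ partition $B$. We call them its *parts*. If a cluster $C$ has at least two states, the maximal clusters properly contained in $C$ partition $C$. We call them its *children*. Let $\theta(C)$ be the largest value of $t$ on a child, and put
$$g(C)=t(C)/\theta(C)\ge1 .$$

**Lemma 3.2.** Put $\kappa=1+N^2(5N)^N$. The following holds for every initial state.

a. The sojourn in a set $B$ consists of an expected number of at most $\kappa$ sojourns in its parts.

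b. The sojourn in a cluster $C$ with $|C|\ge2$ consists of an expected number of at most $5\kappa g(C)$ sojourns in its children.

*Proof.* a. Let $x$ and $y$ lie in different parts of $B$. A *tour* starts at $x$, runs until the first visit to $y$, and ends at the next visit to $x$. It *fails in* a set $B'$ if it is not completed before $\sigma_{B'}$. Put $\eta=1/(5N)$. We claim that a tour fails in $B$ with probability at least $\eta^N$.

Suppose not. For $z\in B$, let $q(z)$ be the probability that the tour visits $z$ before $\sigma_B$. Then $q(x),q(y)\ge\eta$. There are at most $N-2$ other states, so for some $1\le s\le N-1$ no value $q(z)$ lies in $[\eta^{s+1},\eta^s)$. Put
$$C=\{z\in B:q(z)\ge\eta^s\}.$$
The probability $\varepsilon$ that the tour fails in $C$ satisfies
$$\varepsilon\le\eta^N+(N-2)\eta^{s+1}\le\eta^s/5 .$$

Let $i\in C$, $i\neq x$. The tour fails in $C$ if it visits $i$ and the chain then dies or leaves $C$ before reaching $x$. So the sojourn in $C$ started at $i$ misses $x$ with probability at most $\varepsilon/q(i)\le\frac15$.

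Let $j\in C$. Starting at $x$, make tours until one of them visits $j$ before $\sigma_B$ or fails in $C$. This last tour fails in $C$ with probability at most $\varepsilon/q(j)\le\frac15$. If it does not fail, the sojourn in $C$ contains $j$.

Since $(\frac45)^2>\frac12$, the set $C$ is a cluster. It lies in $B$ and contains $x$ and $y$, which is a contradiction. This proves the claim.

After its first visit to $x$, the sojourn in $B$ therefore begins an expected number of at most $\eta^{-N}$ tours. Each tour contains at most one transition from $x$ to $y$. Summing over the pairs $(x,y)$ gives a.

b. Let $C^*$ be a child with $t(C^*)=\theta(C)$. By (3.1), the expected number of sojourns in $C^*$ is at most $2g(C)$. The number of sojourns in $C\setminus C^*$ exceeds the number of sojourns in $C^*$ by at most one. The parts of $C\setminus C^*$ are the other children. By a, the expected total is at most $2g(C)+(2g(C)+1)\kappa\le5\kappa g(C)$. ∎

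**Definition 3.2.** Put $w_d(\emptyset)=1$. If a nonempty set $B$ is not a cluster, $w_d(B)$ is the largest value of $w_d$ on its parts. For a cluster $C$ put $w_0(C)=t(C)$. For $d\ge1$ put $w_d(C)=1$ if $|C|=1$, and otherwise
$$w_d(C)=\min\Big\{g(C)\max_{C'\text{ child of }C}w_d(C'),\ \ \min_{x\in C}w_{d-1}(C\setminus\{x\})\Big\}.\tag{3.2}$$

By induction, $1\le w_d(C)\le t(C)$ for every cluster. The two terms in (3.2) correspond to repetition and to restart. We shall show that no diagram does essentially better than these two devices.

**Definition 3.3.** For a word $\alpha$, consider all labelled directed graphs of depth at most $d$, and all walks in them with label sequence $\alpha$. Let $h_d(\alpha)$ be the least total number of nodes in the strong components met by such a walk. For the empty word $h_d=0$.

A *segment* of a word is a block of consecutive letters. Passing to a segment does not increase $h_d$. The number $h_0(\alpha)$ is the length of $\alpha$.

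**Lemma 3.3.** Let $d\ge1$ and $a,b>0$. Let $\alpha_1,\dots,\alpha_R$ be segments of $\alpha$, each ending no later than the next begins. Suppose that each $\alpha_s$ has the following two properties:

1) $h_d(\alpha_s)\ge a$;

2) for every $x\in S$, some segment of $\alpha_s$ avoids $x$ and has $h_{d-1}\ge b$.

Then $h_d(\alpha)\ge\min\{b,Ra/2\}$.

*Proof.* Take a walk for $\alpha$ in a graph of depth at most $d$. We may assume that every component it meets has fewer than $b$ nodes.

Suppose that the piece of the walk belonging to $\alpha_s$ stays in one component $V$. By 2), $\alpha_s$ has at least two letters, so $V$ has an arc. Hence $V-u$ has depth at most $d-1$ for some node $u$. The segment that avoids the label of $u$ is traced inside $V-u$. This gives $|V|\ge b$, a contradiction.

A walk occupies a component during a single interval of time. Since no component contains a whole piece, each component meets at most two pieces. By 1), the components that meet a given piece have at least $a$ nodes together. So the total is at least $Ra/2$. ∎

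**Remark.** By induction on $d$, the lemma shows that $h_d$ is unbounded on the words over any $d+1$ states. So every diagram for $\tau\equiv\infty$ has depth at least $N$, whatever its size.

**Lemma 3.4.** There is a number $\xi>0$, depending only on $N$, such that for every cluster $C$, every $i\in C$ and every $d$,
$$\Pr\nolimits_i\big(h_d(\text{sojourn in }C)\ge\xi\,w_d(C)\big)\ge\xi .$$

*Proof.* We use induction on $|C|$, for all $d$ together, and allow the constant to decrease at each of the at most $N$ stages. It suffices to treat one initial state in $C$, since any other reaches it inside $C$ with probability greater than $\frac12$.

We need a second moment estimate. Suppose that the sojourn in $C$ is cut into successive trials, each performed by the same rule from the state in which the previous one ended. Let $Y$ be the number of successful trials, and let $\mu=\max_{i\in C}E_iY$. After any trial, the expected number of further successes is at most $\mu$. Hence $E_iY^2\le\mu+2\mu^2$. For a state $i$ that attains $\mu$, the Paley–Zygmund inequality gives
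$$\Pr\nolimits_i(Y\ge\mu/2)\ge\frac{\mu}{4+8\mu}.\tag{3.3}$$

For $d=0$, count each step as a successful trial. Then $Y=\sigma_C$ and $\mu=t(C)\ge1$, so (3.3) proves the assertion. The case $d\ge1$, $|C|=1$ is trivial.

Let $d\ge1$ and $|C|\ge2$, and let $\xi$ be valid for all smaller clusters. We choose at most $N+1$ *targets*, each with a goal:

- a child $C_0$ with the largest $w_d$, with the goal $h_d\ge\xi w_d(C_0)$;
- for each $x\in C$, a part $C_x$ of $C\setminus\{x\}$ with the largest $w_{d-1}$, with the goal $h_{d-1}\ge\xi w_{d-1}(C\setminus\{x\})$.

A trial treats the targets in a fixed order. It waits until the chain is in the current target. It then follows the sojourn in that target up to the first letter at which the observed segment meets the goal. At that letter it turns to the next target. The trial succeeds when all goals have been met. It fails as soon as a sojourn in a target ends without meeting the goal, or the sojourn in $C$ ends. Every trial takes at least one step: a successful trial visits two different states, and a failure requires an exit.

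Each target is reached inside $C$ with probability greater than $\frac12$. By the induction hypothesis, a trial therefore succeeds with probability at least $(\xi/2)^{N+1}$, from any state of $C$.

The wait for a target is a sojourn in a proper subset of $C$, and each part of that subset lies in a child of $C$. By lemma 3.2a the mean wait is at most $\kappa\theta(C)$. The sojourn in the target has mean at most $\theta(C)$. So a trial has mean duration at most $(N+1)(\kappa+1)\theta(C)$. The durations add up to $\sigma_C$. Starting from a state that attains $t(C)$, we obtain
$$\mu\ge\xi'g(C),\qquad\text{where }\xi'=\frac{(\xi/2)^{N+1}}{(N+1)(\kappa+1)} .$$

By (3.3), from a suitable state there are at least $\xi'g(C)/2$ successful trials with probability at least $\xi'/(4+8\xi')$. These trials satisfy the hypotheses of lemma 3.3 with
$$a=\xi w_d(C_0),\qquad b=\xi\min_{x\in C}w_{d-1}(C\setminus\{x\}).$$
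For $x\notin C$, any of the targets $C_y$ supplies the segment required in 2). By lemma 3.3 and (3.2), the sojourn then has $h_d\ge\frac14\xi\xi'w_d(C)$. ∎

**Theorem 3.1.** For all $P$, $\beta$ and $d$,
$$c^{-1}w_d(S)\le m_d(P,\beta)\le c\,\lambda^dw_d(S).$$

*Proof.* For the lower bound, let $\tau$ have size $m$, depth at most $d$, and $\rho_\tau(P)\le\frac12$. Choose $s$, depending only on $N$, with $2^{-s}<\xi$. Start the chain in a part of $S$ with the largest $w_d$.

By lemma 3.4, the word $(x_0,\dots,x_{\zeta-1})$ has $h_d\ge\xi w_d(S)$ with probability at least $\xi$. The diagram of $\tau^s$ traces this word with probability at least $1-2^{-s}$. The two events intersect, so $sm\ge\xi w_d(S)$.

For the upper bound we cover every set $B$ with depth at most $d$ and size at most $c\lambda^dw_d(B)$. We use induction on $|B|$, and the constant may grow at each stage. Every exponent $R$ is the least admissible power of two.

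- If $B$ is empty, take $\iota$.
- If $B$ is a cluster and $d=0$, take $\iota^R$ with $R\ge2t(B)$.
- If $B=\{x\}$ and $d\ge1$, take $\iota^{[x]}$ and apply lemma 1.2.
- If $B$ is nonempty and not a cluster, apply lemma 1.3 to its parts, with $F=\kappa$.
- In the remaining case (3.2) applies. If its first term is the minimum, apply lemma 1.3 to the children, with $F=5\kappa g(B)$. Otherwise cover $B\setminus\{x\}$ with depth at most $d-1$, for a minimizing $x$, and apply lemma 1.2. ∎

**Corollary 3.1.** For $d\le N$,
$$\sup_Pm_d(P,\beta)\le m_d(N,\beta)\le c\,\lambda^c\sup_Pw_d(S).$$

*Proof.* The first inequality is clear. For the second, note that each stopping time in the preceding construction is an expression in $\iota$, products, restarts and powers. The length of the expression is bounded in terms of $N$. Its exponents are powers of two not exceeding $cH$. So, for fixed $\beta$ and $d$, at most $c\lambda^c$ different diagrams occur as $P$ varies. Their product covers $S$ for every $P$, because one of its factors does. ∎

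For $d=0$ this gives the first line of the table, since $H/\kappa\le w_0(S)\le H$ by lemma 3.2a.

## 4. The least size in the worst case.

Put $N_d(n)=\sum_{j=0}^d\binom{n-1}{j}$.

**Theorem 4.1.** Let $d\ge1$ and $2^d\le N$. Let $n$ be the largest integer with $N_d(n)\le N$, so that $d+1\le n\le N$. Put $n^*=(d!\,(N-1))^{1/d}$.

a. For every $\beta$ there is a symmetric $P$ with $m_d(P,\beta)\ge c^{-1}H^{1-d/n}$.

b. $m_d(N,\beta)\le c\lambda^cH^{1-d/(n^*+d)}$, and $n^*<n+1$.

c. If $N<3\cdot2^{d-1}$, then $n=d+1$ and $m_d(N,\beta)\le c\lambda^cH^{1/(d+1)}$.

For $d=1$ we have $n=N$ and $n^*=N-1$, so the exponents in a and b coincide. The exponents in a and c coincide as well.

The upper bounds rest on the following lemma. For a cluster $C$ write $f_d(C)=\log w_d(C)$. Thus $0\le f_d(C)\le f_0(C)=\log t(C)$.

**Lemma 4.1.** Let $d\ge1$ and let $C$ be a cluster with $|C|\ge2$. Let $C=C_0\supset C_1\supset\dots\supset\{x\}$, where each member after the first is a child of its predecessor with the largest $w_d$. Then some $C_j$ has two different children $C'=C_{j+1}$ and $C''$ such that, for some $\delta\ge0$,
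$$f_0(C'),\,f_0(C'')\le f_0(C)-\delta,\qquad f_d(C')\ge f_d(C)-\delta,\qquad f_{d-1}(C'')\ge f_d(C).$$

*Proof.* The parts of $C\setminus\{x\}$ are the children of the $C_j$ that do not belong to the sequence. By the second term of (3.2), one of them satisfies $w_{d-1}(C'')\ge w_d(C)$. Let $C_j$ be its parent, and put $\delta=\log(t(C)/\theta(C_j))$. This gives the first and third assertions.

By the first term of (3.2),
$$w_d(C)\le g(C_0)\cdots g(C_j)\,w_d(C_{j+1}).$$
Since $t(C_{i+1})\le\theta(C_i)$, the product of the factors $g$ is at most $t(C)/\theta(C_j)$. This gives the second assertion. ∎

*Proof of theorem 4.1.* a. Put $\varepsilon=H^{-1/n}$. We may assume that $\varepsilon<1/(4N)$, since for bounded $H$ the assertion is trivial.

Identify $N_d(n)$ of the states with the binary words of length $n-1$ that contain at most $d$ ones. Make any other states absorbing. For different words $u,u'$ whose longest common prefix has length $\ell$, put
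$$p_{uu'}=\varepsilon^{\,n-1-\ell}/N .$$
The remaining probability goes on the diagonal.

Let $\pi$ be a prefix of length $n-s$, where $1\le s\le n$, with at most $d$ ones. Let $C_\pi$ be the set of states that begin with $\pi$. In one step the chain dies or leaves $C_\pi$ with probability at most $2\varepsilon^s$. It survives and moves to a given other state of $C_\pi$ with probability at least $\beta\varepsilon^{s-1}/N>2\varepsilon^s$. Hence $C_\pi$ is a cluster, and $t(C_\pi)\ge\frac12\varepsilon^{-s}$.

Suppose that $s\ge2$ and that $\pi$ has fewer than $d$ ones. By lemma 3.1, the children of $C_\pi$ are $C_{\pi0}$ and $C_{\pi1}$. A sojourn in either ends with probability at least $\varepsilon^{s-1}/N$ per step. Therefore
$$g(C_\pi)\ge Q,\qquad\text{where }Q=1/(2N\varepsilon)>1 .$$

We claim that $w_j(C_\pi)\ge Q^{s-j}$ whenever $\pi$ has at most $d-j$ ones. This is clear for $j=0$ and for $s\le j$. Otherwise we use induction on $s$. The first term of (3.2) is at least
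$$Q\,w_j(C_{\pi0})\ge Q^{s-j}.$$
For any $x\in C_\pi$, the child that does not contain $x$ is a part of $C_\pi\setminus\{x\}$. Its prefix has at most $d-(j-1)$ ones, so its $w_{j-1}$ is at least $Q^{s-j}$. This bounds the second term and proves the claim.

The empty prefix gives a part of $S$. So $w_d(S)\ge(2N)^{d-n}H^{1-d/n}$, and theorem 3.1 applies.

b. Put $a_d=d^d/d!$ and $a_0=1$. We prove, for every cluster $C$ and all $d\ge1$,
$$(|C|-1)\,\big(f_0(C)-f_d(C)\big)^d\ge a_d\,f_d(C)^d.\tag{4.1}$$
For $|C|=1$ both sides vanish. Otherwise put $f=f_d(C)$ and $\gamma=f_0(C)-f$. Lemma 4.1 gives
$$f_0(C')-f_d(C')\le\gamma,\qquad0\le f_0(C'')-f_{d-1}(C'')\le\gamma-\delta .$$
By induction on $|C|$ and convexity,
$$(|C'|-1)\gamma^d\ge a_d\max(f-\delta,0)^d\ge a_d\,(f^d-d\delta f^{d-1}).\tag{4.2}$$
The induction hypothesis also gives $|C''|(\gamma-\delta)^{d-1}\ge a_{d-1}f^{d-1}$. For $d=1$ this is trivial, with $0^0=1$. By the inequality of arithmetic and geometric means,
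$$\gamma^d\ge\frac{d^d}{(d-1)^{d-1}}\,\delta(\gamma-\delta)^{d-1}.$$
Hence $|C''|\gamma^d\ge a_d\,d\delta f^{d-1}$. Adding this to (4.2) proves (4.1), since $|C'|+|C''|\le|C|$.

From (4.1) we get $df\le n^*\gamma$, and therefore
$$f_d(C)\le\frac{n^*}{n^*+d}\log H .$$
Corollary 3.1 gives the bound on $m_d(N,\beta)$.

It remains to compare $n^*$ with $n$. We have $N_d(s)\le s^d/d!$ for $s\ge d\ge1$. This follows by induction from
$$N_d(s)=N_d(s-1)+N_{d-1}(s-1),\qquad N_0(s)=1,\qquad N_d(d)=2^{d-1}\le d^d/d!\,.$$
So $n^*\ge n+1$ would give $N_d(n+1)\le N-1$, contrary to the choice of $n$.

c. We have $n=d+1$, because $N_d(d+2)=2^{d+1}-1\ge3\cdot2^{d-1}$.

First observe that $f_d(C)=0$ for every cluster with $|C|<2^d$. Indeed, descend from $C$ to a state $x$, always passing to a child with the most states. Every part of $C\setminus\{x\}$ has at most $|C|/2$ states. The observation follows from (3.2) by induction on $d$.

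Next we show, by induction on $d$, that
$$(d+1)f_d(C)\le f_0(C)\qquad\text{if }|C|<3\cdot2^{d-1}.$$
This is trivial for $d=0$. Let $d\ge1$ and $f=f_d(C)>0$. A child with $f_d>0$ has at least $2^d$ states, which is more than half of its parent. So in lemma 4.1 we may always pass to a child with the most states. Then $|C''|\le|C|/2<3\cdot2^{d-2}$.

Since $f_{d-1}(C'')\ge f>0$, we have $|C''|\ge2^{d-1}$. Hence $|C'|<2^d$, so $f_d(C')=0$ and $\delta\ge f$. The induction hypothesis now gives
$$df\le d\,f_{d-1}(C'')\le f_0(C'')\le f_0(C)-f .$$
Corollary 3.1 completes the proof. ∎

**Corollary 4.1.** For fixed $N$ and $d$, the size $m_d(N,\beta)$ is bounded by a power of $\log H$ as $\beta\to1$ if and only if $2^d>N$.

*Proof.* Combine theorem 2.1, theorem 4.1a and the case $d=0$. ∎

**Remark.** For $2\le2^d\le N$, the reduction in the exponent of $H$ lies between $d/(n^*+d)$ and $d/n$. These bounds differ by less than a factor 2, since $n^*+d<n+1+d\le2n$. If $N\to\infty$ with $d=o(\log N)$, then $n^*/d\to\infty$. As $n^*-1<n\le n^*+d$, both bounds are then asymptotic to $d/(d!\,N)^{1/d}$.

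**Conclusion.** The procedures of [1] can be improved substantially by giving the stopping time more memory. Exact solution requires depth $N$, but depth $\lfloor\log_2N\rfloor+1$ already reduces the dependence on the horizon to a power of its logarithm. No smaller depth does so. For each chain and fixed $N$, repetition and restart give the best trade-off between size and depth up to logarithmic factors. Outside the cases settled above, we have not determined the exact worst-case exponent.
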